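\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,mathtools,bm}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^\top}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\btheta}{\bm{\theta}}
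\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bGamma}{\bm{\Gamma}}
\newcommand{\thhat}{\hat{\bm{\theta}}}
\newcommand{\thbar}{\bar{\bm{\theta}}}
\newcommand{\bound}{\tilde{\bm{\vartheta}}}
\newcommand{\lmin}{\lambda_{\min}}

\title{\textbf{A Short Proof of Adaptive Safety with High Order Tuners}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High order tuners pass a gradient parameter update through a low-pass filter. Mirtaba and Cohen combined them with control barrier functions (CBFs) for systems with matched parametric uncertainty. They proved that an augmented safe set is forward invariant when the controller carries an extra robustness margin, the estimation error obeys a known bound, and the filter is fast enough. This paper gives a simpler proof. We observe that the margin is exactly a shift of the parameter estimate, and that the tuner satisfies a passivity identity in terms of the shifted estimate. Invariance follows by subtracting this identity from the derivative of the CBF. The same identity gives their theorem for fully actuated robots under a weaker condition on the feedback gain. We bound the estimation error in the norm weighted by the inverse adaptation gain, as the original proof implicitly does. For scalar gains this is the Euclidean bound of the original statement. For matrix gains, an example shows that a Euclidean bound by an arbitrary vector is not enough.
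\end{abstract}

\section{Introduction}

Control barrier functions (CBFs) \cite{Ames} reduce the safety of a control system to a pointwise inequality on its input. When the model contains unknown parameters, adaptive CBFs \cite{Taylor} and robust adaptive CBFs (RaCBFs) \cite{Lopez} impose this inequality on an estimated model. A gradient update law then cancels the effect of the estimation error. The resulting guarantee covers initial states whose safety margin exceeds a weighted estimation error, so covering more states calls for a larger adaptation gain.

High order tuners \cite{Morse,Evesque,Gaudio,Boffi} place a filter between the gradient update and the controller. Mirtaba and Cohen \cite{MC} used them to soften the effect of large gains in adaptive safety. Their main theorem \cite[Thm.~4]{MC} states that invariance survives the filter if a quadratic margin is added to the RaCBF inequality and the filter is fast enough. Their proof, the only one we know of, differentiates an augmented barrier and regroups the result by adding and subtracting terms. This leaves an indefinite cross term, which is absorbed into the margin by completing a square, and a general barrier theorem finishes the argument. The computation is then repeated for robotic systems \cite[Lem.~1, Thm.~5]{MC}.

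In this paper, we remove the margin by a change of variable before differentiating anything. The inequality with the margin is the ordinary RaCBF inequality evaluated at a shifted estimate. Likewise, the robot controller of \cite{MC} is the ordinary Slotine--Li controller \cite{SlotineLi} evaluated at that estimate. In the new variable, the cross terms of the tuner cancel each other, and a single identity accounts for the tuner in both settings. No external result is needed.

The ideas behind this change of variable have a long history. Analyzing an update law as a passive block, possibly with a proportional term added to the estimate, is classical \cite{Landau,Brogliato}. State-dependent shifts of the estimate are central to immersion and invariance \cite{Astolfi}. Passivity has also been applied to accelerated gradient methods \cite{Cho,Moalemi}, in \cite{Moalemi} with the help of a feedthrough term. The two-term energy that we use is standard for high order tuners \cite{Evesque,Gaudio}, and the controllers and augmented barriers are those of \cite{MC}. What we add is the identification of the margin in \cite{MC} as such a feedthrough, together with the exact identity that results.

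We make three contributions: \textbf{1)} a short, self-contained proof of \cite[Thm.~4]{MC}, under its gain condition and the weighted error bound that its proof uses; \textbf{2)} a proof of the robotic counterpart \cite[Thm.~5]{MC} from the same identity, under that error bound and a weaker feedback gain condition; \textbf{3)} examples showing that, in the first result, the weighted bound cannot be replaced by a Euclidean one and the gain condition cannot be relaxed.

\section{Preliminaries and Problem Formulation}
\label{sec:prelim}

\noindent\textbf{Adaptive Safety.}
We study the uncertain system:
\begin{equation}\label{eq:plant}
    \dot{\bx} = \mathbf{f}(\bx) + \bG(\bx)[\bu + \bPhi(\bx)\btheta],
\end{equation}
where $\bx\in\R^n$, $\bu\in\R^m$, and $\btheta\in\R^p$ is constant and unknown. Safety means $h(\bx)\geq0$ for a given continuously differentiable $h:\R^n\to\R$. The rate of change of $h$ predicted by a parameter value $\bm{\eta}\in\R^p$ is:
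\begin{equation}\label{eq:hdot}
    \dot{h}(\bx,\bm{\eta},\bu) \coloneqq \tfrac{\partial h}{\partial\bx}(\bx)[\mathbf{f}(\bx)+\bG(\bx)\bu] + \bpsi(\bx)\T\bm{\eta},
\end{equation}
where $\bpsi\coloneqq(\tfrac{\partial h}{\partial\bx}\bG\bPhi)\T$. The true rate is $\dot{h}(\bx,\btheta,\bu)$.

All dynamics and controllers are continuous,\footnote{The local Lipschitz assumptions of \cite{MC} are not needed, since our estimates apply to each solution separately.} and solutions are continuously differentiable. A set is \emph{forward invariant} if solutions that start in it remain in it for as long as they exist.

\smallskip
\noindent\textbf{High Order Tuners.}
Fix $\alpha,\beta>0$ and a symmetric positive definite $\bGamma\in\R^{p\times p}$. The controller $\bu=\bk(\bx,\thhat)$ uses the estimate $\thhat$ produced by the tuner:
\begin{equation}\label{eq:tuner}
    \dot{\bnu} = -\bGamma\bpsi,\qquad \dot{\thhat} = \beta\bGamma(\bnu-\thhat).
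\end{equation}
Write $Q(\bv)\coloneqq\tfrac12\bv\T\bGamma^{-1}\bv$. The energy of the tuner and the augmented barrier are:
\begin{equation}\label{eq:ha}
    E \coloneqq Q(\btheta-\bnu) + Q(\bnu-\thhat),\qquad h_a \coloneqq h(\bx) - E.
\end{equation}
Our goal is forward invariance of:
\begin{equation*}
    \mathcal{C}_a \coloneqq \{(\bx,\bnu,\thhat)\in\R^{n+2p}\mid h_a\geq0\}.
\end{equation*}
Since $E\geq0$, every point of $\mathcal{C}_a$ is safe.

\begin{definition}[\cite{MC}]\label{def:tracbf}
An input $\bu$ meets the \emph{tunable RaCBF (T-RaCBF) condition} at $(\bx,\thhat)$, with bounding vector $\bound\in\R^p$, if:
\begin{equation}\label{eq:tracbf}
    \dot{h}(\bx,\thhat,\bu) \geq -\alpha\big[h(\bx)-Q(\bound)\big] + \tfrac{2}{\beta}\|\bpsi(\bx)\|^2.
\end{equation}
\end{definition}

In \cite{MC}, $h$ is called a T-RaCBF when \eqref{eq:tracbf} can be met strictly at every $(\bx,\thhat)$. We use only the nonstrict inequality.

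\smallskip
\noindent\textbf{The Error Bound.}
The vector $\bound$, which may vary with time or state, is assumed to bound the estimation error:
\begin{equation}\label{eq:bound}
    Q(\btheta-\bnu) \leq Q(\bound).
\end{equation}
This is the inequality used in the proof of \cite[Thm.~4]{MC}, at its equation (29). The hypothesis printed in \cite{MC} is instead:
\begin{equation}\label{eq:euclid}
    \|\btheta-\bnu\|\leq\|\bound\|.
\end{equation}
If $\bGamma$ is a multiple of the identity, as in the simulations of \cite{MC}, then \eqref{eq:bound} and \eqref{eq:euclid} are equivalent. For general $\bGamma$, there are two ways to read the printed hypothesis.

In the first reading, \eqref{eq:tracbf} must hold whatever the direction of $\bound$. We may then take $\bound$ along an eigenvector for $\lmin(\bGamma)$, so that $Q(\bound)=\|\bound\|^2/(2\lmin(\bGamma))$ and \eqref{eq:euclid} implies \eqref{eq:bound}. Our theorem therefore covers this reading for every $\bGamma$. In the second reading, \eqref{eq:tracbf} holds for just one arbitrary vector satisfying \eqref{eq:euclid}. The invariance claim is then false, as Sec.~\ref{sec:examples} shows.

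\section{Safety via a Shifted Estimate}
\label{sec:main}

Our proof rests on the \emph{shifted estimate}:
\begin{equation}\label{eq:shift}
    \thbar \coloneqq \thhat - \tfrac{2}{\beta}\bpsi.
\end{equation}
By \eqref{eq:hdot}, replacing $\thhat$ with $\thbar$ lowers the predicted rate by exactly $\tfrac{2}{\beta}\|\bpsi\|^2$. Hence \eqref{eq:tracbf} is the same as:
\begin{equation}\label{eq:racbf}
    \dot{h}(\bx,\thbar,\bu) \geq -\alpha\big[h(\bx)-Q(\bound)\big],
\end{equation}
which is the RaCBF inequality of \cite{Lopez} at $\thbar$. The next lemma shows that the tuner is passive from $\bpsi$ to $\btheta-\thbar$.

\begin{lemma}\label{lem:identity}
For any continuous signal $\bpsi$, solutions of \eqref{eq:tuner} satisfy:
\begin{equation}\label{eq:identity}
    \dot{E} = \bpsi\T(\btheta-\thbar) - D,
\end{equation}
where $D\coloneqq\tfrac{\beta}{2}\big(\|\bnu-\thhat\|^2+\|\bnu-\thbar\|^2\big)$.
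\end{lemma}

\begin{proof}
Put $\ba=\bnu-\thhat$ and $\bb=\bnu-\thbar$. By \eqref{eq:shift} and \eqref{eq:tuner}:
\begin{equation*}
    \bpsi=\tfrac{\beta}{2}(\bb-\ba),\qquad
    \bGamma^{-1}\dot{\ba}=-\bpsi-\beta\ba=-\tfrac{\beta}{2}(\ba+\bb).
\end{equation*}
Since $\dot{E}=\bpsi\T(\btheta-\bnu)+\ba\T\bGamma^{-1}\dot{\ba}$, we obtain:
\begin{equation*}
    \bpsi\T(\btheta-\thbar)-\dot{E}
    = \tfrac{\beta}{2}\big[\bb\T(\bb-\ba)+\ba\T(\ba+\bb)\big] = D. \qedhere
\end{equation*}
\end{proof}

We can now prove the main theorem of \cite{MC}.

\begin{theorem}[cf.\ {\cite[Thm.~4]{MC}}]\label{thm:main}
Consider \eqref{eq:plant} and \eqref{eq:tuner} with $\bu=\bk(\bx,\thhat)$, and suppose that:
\begin{equation}\label{eq:gain}
    \beta\geq\alpha/\lmin(\bGamma).
\end{equation}
Then $\dot{h}_a\geq-\alpha h_a$ at every state where \eqref{eq:tracbf} and \eqref{eq:bound} hold. If they hold along a solution on $[0,T)$, then $h_a(t)\geq e^{-\alpha t}h_a(0)$ on $[0,T)$. In particular, $\mathcal{C}_a$ is forward invariant provided they hold along the solutions that start in $\mathcal{C}_a$.
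\end{theorem}

\begin{proof}
By \eqref{eq:hdot}, the true rate of $h$ is $\dot{h}(\bx,\thbar,\bu)+\bpsi\T(\btheta-\thbar)$. Subtracting \eqref{eq:identity} gives:
\begin{equation}\label{eq:exact}
    \dot{h}_a = \dot{h}(\bx,\thbar,\bu) + D.
\end{equation}
Condition \eqref{eq:gain} gives $D\geq\alpha Q(\bnu-\thhat)$. With \eqref{eq:racbf} and \eqref{eq:bound}, this yields:
\begin{equation*}
    \dot{h}_a \geq -\alpha\big[h-Q(\btheta-\bnu)\big]+\alpha Q(\bnu-\thhat) = -\alpha h_a.
\end{equation*}
Thus $e^{\alpha t}h_a(t)$ is nondecreasing.
\end{proof}

The inequality $\dot{h}_a\geq-\alpha h_a$ is the barrier property established in \cite{MC}. As there, the bound \eqref{eq:bound} is assumed rather than derived. If $\bnu(0)=\thhat(0)$, then $h(\bx(0))\geq Q(\bound)$ suffices for the solution to start in $\mathcal{C}_a$.

\begin{remark}
The square that is completed in \cite{MC} equals $\tfrac{\beta}{2}\|\bnu-\thbar\|^2$, one of the two terms of $D$. In the present variables, neither a margin nor a cross term is left to be estimated: \eqref{eq:exact} is an equality, valid for every controller. The three hypotheses enter only afterwards, once each. Moreover, Lemma~\ref{lem:identity} makes no reference to the plant, so it need not be proved again for robots.
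\end{remark}

\section{Extension to Robotic Systems}
\label{sec:robot}

We now turn to a fully actuated robot:
\begin{equation}\label{eq:robot}
    \bM(\bq)\ddot{\bq}+\bC(\bq,\dot{\bq})\dot{\bq}+\bg(\bq)=\bu,
\end{equation}
with $\bq,\bu\in\R^n$ and a continuously differentiable, symmetric positive definite inertia matrix $\bM$. We assume the following standard properties, as does \cite{MC}.

\begin{property}\label{prop:lip}
There is a continuous regressor $\bY$ with $\bM\dot{\br}+\bC\br+\bg=\bY(\bq,\dot{\bq},\br,\dot{\br})\btheta$ for all $\bq,\dot{\bq},\br,\dot{\br}\in\R^n$.
\end{property}

\begin{property}\label{prop:skew}
For all $\bs\in\R^n$, $\bs\T(\tfrac12\dot{\bM}-\bC)\bs=0$.
\end{property}

\begin{property}\label{prop:inertia}
There is a constant $\overline{M}$ with $\bs\T\bM(\bq)\bs\leq\overline{M}\|\bs\|^2$ for all $\bq,\bs\in\R^n$.
\end{property}

The constraint is $h(\bq)\geq0$, with $h$ continuously differentiable. Following \cite{Molnar,MC}, it is enforced by tracking a continuously differentiable reference velocity $\br(\bq,t)$ such that:
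\begin{equation}\label{eq:reference}
    \tfrac{\partial h}{\partial\bq}\br \geq -\alpha\big[h-\tfrac{1}{\mu}Q(\bound)\big]+\tfrac{1}{\epsilon}\big\|\tfrac{\partial h}{\partial\bq}\big\|^2,
\end{equation}
where $\mu,\epsilon>0$. Let $\bs\coloneqq\dot{\bq}-\br$ and $\bW\coloneqq\bY(\bq,\dot{\bq},\br,\dot{\br})$, and drive the tuner \eqref{eq:tuner} with $\bpsi\coloneqq\bW\T\bs$. For a symmetric positive definite $\bK$, the controller of \cite{MC} is:
\begin{equation}\label{eq:controller}
    \bu=-\bK\bs+\bW\thhat-\tfrac{2}{\beta}\bW\bW\T\bs = -\bK\bs+\bW\thbar.
\end{equation}
The last expression is the Slotine--Li law \cite{SlotineLi} at the shifted estimate \eqref{eq:shift}. Define:
\begin{equation*}
    V\coloneqq\tfrac12\bs\T\bM\bs+E,\qquad B\coloneqq h(\bq)-\tfrac{1}{\mu}V,
\end{equation*}
and let $\mathcal{S}(t)$ be the set of $(\bq,\dot{\bq},\bnu,\thhat)$ at which $B\geq0$ at time $t$. Every point of $\mathcal{S}(t)$ satisfies $h(\bq)\geq0$.

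\begin{theorem}[cf.\ {\cite[Thm.~5]{MC}}]\label{thm:robot}
Let \eqref{eq:robot} satisfy Properties \ref{prop:lip}--\ref{prop:inertia} and be controlled by \eqref{eq:controller} and \eqref{eq:tuner}. Suppose that \eqref{eq:gain} holds and that:
\begin{equation}\label{eq:K}
    \lmin(\bK)\geq\tfrac{\epsilon\mu}{4}+\tfrac{\alpha\overline{M}}{2}.
\end{equation}
Then $\dot{B}\geq-\alpha B$ wherever \eqref{eq:reference} and \eqref{eq:bound} hold. In particular, $\mathcal{S}(t)$ is forward invariant provided they hold along the solutions that start in $\mathcal{S}(0)$.
\end{theorem}

\begin{proof}
Property \ref{prop:lip} and \eqref{eq:robot} give $\bM\dot{\bs}=\bu-\bW\btheta-\bC\bs$. By Property \ref{prop:skew} and \eqref{eq:controller}, the derivative of $\tfrac12\bs\T\bM\bs$ is therefore $-\bs\T\bK\bs-\bpsi\T(\btheta-\thbar)$. Adding \eqref{eq:identity} gives:
\begin{equation}\label{eq:Vdot}
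    \dot{V}=-\bs\T\bK\bs-D.
\end{equation}
Next, use $\dot{\bq}=\br+\bs$, \eqref{eq:reference}, \eqref{eq:bound}, and Young's inequality $\tfrac{1}{\epsilon}\|\tfrac{\partial h}{\partial\bq}\|^2+\tfrac{\partial h}{\partial\bq}\bs\geq-\tfrac{\epsilon}{4}\|\bs\|^2$ for the first bound below. The second follows from \eqref{eq:K} and Property \ref{prop:inertia}, and the third from \eqref{eq:gain}:
\begin{align*}
    \mu\dot{h} &\geq -\alpha\mu h+\alpha Q(\btheta-\bnu)-\tfrac{\epsilon\mu}{4}\|\bs\|^2,\\
    \bs\T\bK\bs &\geq \tfrac{\epsilon\mu}{4}\|\bs\|^2+\tfrac{\alpha}{2}\bs\T\bM\bs,\\
    D &\geq \alpha Q(\bnu-\thhat).
\end{align*}
By \eqref{eq:Vdot}, the left sides sum to $\mu\dot{B}$. The right sides sum to $-\alpha\mu B$. Thus $e^{\alpha t}B(t)$ is nondecreasing.
\end{proof}

The condition in \cite[Thm.~5]{MC} is $\lmin(\bK)\geq\max\{\epsilon\mu/2,\,\alpha\overline{M}\}$. It implies \eqref{eq:K}, which asks only for the average of these two numbers. Also, \eqref{eq:Vdot} uses none of the gain conditions or error bounds, and dropping $\tfrac{\beta}{2}\|\bnu-\thbar\|^2$ from it recovers the tracking estimate of \cite[Lem.~1]{MC}.

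\section{Examples}
\label{sec:examples}

Two examples with scalar state and $h(x)=x$ delimit the hypotheses of Theorem~\ref{thm:main}.

\smallskip
\noindent\textbf{The Euclidean Bound.}
Take $\dot{x}=u$ with $p=2$ and $\bPhi=\mathbf{0}$, and set:
\begin{equation*}
    \bGamma=\mathrm{diag}(1,4),\quad \btheta=(2,0),\quad \bound=(0,2).
\end{equation*}
Let $\alpha=\beta=1$, so that \eqref{eq:gain} holds. Since $Q(\bound)=\tfrac12$ and $\bpsi=\mathbf{0}$, the controller $u=1-x$ satisfies \eqref{eq:tracbf} strictly everywhere. Start from $x(0)=2$ and $\bnu(0)=\thhat(0)=\mathbf{0}$. The estimates stay at zero, so \eqref{eq:euclid} holds for all time and $E=2$. However, $x(t)=1+e^{-t}$, so $h_a(t)=e^{-t}-1$. This solution starts in $\mathcal{C}_a$ and leaves it at once. Hence \eqref{eq:bound} cannot be replaced by \eqref{eq:euclid}.

\smallskip
\noindent\textbf{The Gain Condition.}
Take $\dot{x}=u+\theta$ with scalar gain $\gamma$, so that $\psi=1$, and suppose $\beta<\alpha/\gamma$. Let $\tilde{\vartheta}=1$. For any $\sigma>0$, the controller:
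\begin{equation*}
    u=-\hat{\theta}-\alpha\big(x-\tfrac{1}{2\gamma}\big)+\tfrac{2}{\beta}+\sigma
\end{equation*}
satisfies \eqref{eq:tracbf} strictly everywhere. Start from $\nu(0)=\theta+1$, $\hat{\theta}(0)=\nu(0)+2/\beta$, and $x(0)=E(0)$. Then $h_a(0)=0$ and $\bar{\theta}(0)=\nu(0)$. Since $\nu(t)=\theta+1-\gamma t$, the bound \eqref{eq:bound} holds on $[0,2/\gamma]$. By \eqref{eq:exact}:
\begin{equation*}
    \dot{h}_a(0)=\sigma-\tfrac{2}{\beta^2}\big(\tfrac{\alpha}{\gamma}-\beta\big),
\end{equation*}
which is negative for small $\sigma$. The solution thus leaves $\mathcal{C}_a$ while \eqref{eq:tracbf} and \eqref{eq:bound} still hold, so \eqref{eq:gain} cannot be relaxed in Theorem~\ref{thm:main}.

\section{Conclusions}
\label{sec:conclusion}

The robustness margin that accompanies a high order tuner in adaptive safety is a shift of the parameter estimate, and the tuner is passive with respect to the shifted estimate. Under the weighted error bound and the stated gain conditions, this one identity yields the invariance theorems of Mirtaba and Cohen for both matched uncertainty and fully actuated robots.

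\end{document}
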